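# A Sharp Threshold for the Global Convergence of a Structured BFGS Trust Region Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1989, Dennis, Martínez and Tapia proved local q-superlinear convergence of the structured BFGS secant method and proposed a global theory based on trust regions. We show how far such a theory can go when the subproblems are solved exactly and the update is skipped if a curvature test fails. Suppose the radius is multiplied by $\gamma<1$ when the ratio of actual to predicted reduction is below $\eta_1$. If $\eta_1<2\gamma^2/(1+\gamma^2)$, the gradient norms have limit inferior zero whenever the objective is bounded below and the Hessian and its known part are bounded. If $\eta_1>2\gamma^2/(1+\gamma^2)$, every rule that shrinks, keeps or enlarges the radius on three ranges of the ratio can converge to a nonstationary point of a strongly convex least-squares problem. For rules that moderately enlarge the radius whenever they do not shrink it, this failure occurs on an open set of problems and initial data. For every choice of parameters, the superlinear rate can be lost.

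**Key words.** secant, quasi-Newton, trust region, least-squares, global convergence, bounded deterioration.

## 1. Introduction

Consider the problem

$$\text{minimize } f(x),\qquad \nabla^2f(x)=S(x)+C(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and the symmetric matrix $C(x)$ is available. A structured secant method approximates the Hessian by $B=A+C(x)$. Given a step $s=x_+-x$ and an approximation $y^\#$ to $S(x_+)s$, put

$$B^s=A+C(x_+),\qquad y=y^\#+C(x_+)s.\tag{2}$$

The structured BFGS update is

$$A_+=A-\frac{B^sss^TB^s}{s^TB^ss}+\frac{yy^T}{y^Ts},\qquad B_+=A_++C(x_+).\tag{3}$$

For a least-squares problem with residual $R$ and Jacobian $J$, we always take

$$f=\tfrac12R^TR,\qquad C=J^TJ,\qquad y^\#=[J(x_+)-J(x)]^TR(x_+).\tag{4}$$

Dennis, Martínez and Tapia [Ref. 1] derived (3) from their structure principle. For least squares it is due to Al-Baali and Fletcher [Ref. 2]. Ref. 1 establishes a strong form of bounded deterioration and deduces local q-superlinear convergence. It closes with the suggestion that this form of bounded deterioration could support a global theory for trust region methods.

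Far from a solution, the change in $C$ can make $B^s$ indefinite even if $f$ is strongly convex. A trust region step remains well defined, but the scale $y+(y^Ts/s^TB^ss)^{1/2}B^ss$ that defines the update in Ref. 1 may not. We skip the update in that case.

**Algorithm.** Fix $0<\eta_0\le\eta_1\le\eta_2<1$, $0<\gamma<1\le\Gamma$ and $K\ge4$. Given $x$, a symmetric $A$ and $\Delta>0$, stop if $g=\nabla f(x)=0$. Otherwise proceed as follows.

1. Let $s$ maximize $\mathrm{pred}=-g^Ts-\frac12s^TBs$ subject to $\|s\|\le\Delta$. Put $\rho=[f(x)-f(x+s)]/\mathrm{pred}$.
2. If $\rho\ge\eta_0$, accept the step and set $x_+=x+s$. Otherwise set $x_+=x$.
3. Set
$$\Delta_+=\begin{cases}\gamma\Delta,&\rho<\eta_1,\\ \Delta,&\eta_1\le\rho<\eta_2,\\ \Gamma\Delta,&\rho\ge\eta_2.\end{cases}\tag{5}$$
4. Apply (3) if the step was accepted and
$$s^TB^ss>0,\qquad y^Ts>0,\qquad \|y\|^2\le Ky^Ts.\tag{6}$$
Otherwise set $A_+=A$.

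We call the first case of (5) a *contraction* and the last an *expansion*. The behavior of the algorithm is governed by

$$\eta_*=\frac{2\gamma^2}{1+\gamma^2}.\tag{7}$$

We prove global convergence, without convexity, when $\eta_1<\eta_*$. When $\eta_*<\eta_1<\eta_2$, we construct a strongly convex least-squares problem on which the iterates converge to a nonstationary point. For example, with $\eta_1=1/4$, $\eta_2=3/4$ and $\Gamma=2$, the algorithm is globally convergent if $\gamma=1/2$. It is not if $\gamma=1/4$, the value used by Nocedal and Wright [Ref. 3, Algorithm 4.1].

The theory of trust region methods with unbounded matrices begins with Powell [Refs. 4, 5], whose second paper allows $\|B_k\|=O(k)$. Toint [Ref. 6] requires only divergence of $\sum_k(1+\max_{j\le k}\|B_j\|)^{-1}$, and Carter [Ref. 7] studies safeguards based on Rayleigh quotients. Powell's theorem covers (3) under (6) as long as the matrices stay positive definite. Recent complexity results and slow examples appear in Refs. 8 and 9. In those examples the matrices are prescribed rather than generated by a secant update.

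Global convergence with line searches is known for structured methods that enforce positive definiteness [Refs. 10, 11]. Line search counterexamples were given for BFGS on nonconvex functions by Dai [Ref. 12] and Mascarenhas [Ref. 13], and for DFP on strongly convex functions by Liu et al. [Ref. 14]. These constructions fit the objective to an infinite trajectory. In ours the objective is $\frac12\|x\|^2$ up to a constant, and the failure in Theorem 5.3 survives perturbation of the problem and the initial data. To our knowledge, the threshold (7) and both failure results are new.

*Remark 1.1.* The NL2SOL code [Ref. 15] also sizes $A$ and switches between two models. We make no claim about that code.

We use the Euclidean norm and its operator norm, and write $\hat s=s/\|s\|$. The notation $X\preceq Y$ means that $Y-X$ is positive semidefinite. The letter $c$ denotes positive constants that may change from line to line. Our standard assumptions, which hold in all the examples, are:

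**A1:** $f\in C^2$ is bounded below, and $\|\nabla^2f(x)\|\le L$ for all $x$.

**A2:** $C$ is bounded.

Section 2 collects facts about the update and the step for indefinite matrices. Section 3 proves convergence below the threshold, and Section 4 proves that the threshold is sharp. Section 5 gives the stable failure and shows that the superlinear rate of Ref. 1 cannot be made global.

## 2. One-Sided Bounded Deterioration and Indefinite Models

The bounded deterioration proof in Ref. 1 uses positive definiteness. Without it, we still have a bound from above.

**PROPOSITION 2.1.** *Assume A2, and let $n_k$ be the number of steps accepted before iteration $k$. Then*

$$B_k\preceq B_j+c(1+n_k)I\qquad(0\le j\le k).\tag{8}$$

*Proof.* By (3) and (6), each update satisfies $A_+\preceq A+KI$. Sum these inequalities and use the bound on $C$. ∎

Recall [Ref. 16] that a feasible $s$ solves the subproblem if and only if, for some $\mu\ge0$,

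$$(B+\mu I)s=-g,\qquad B+\mu I\succeq0,\qquad \mu(\Delta-\|s\|)=0.\tag{9}$$

The solution is unique if $B+\mu I$ is positive definite. From (9) and comparison with the Cauchy step [Ref. 4],

$$\mathrm{pred}\ge\tfrac12\mu\Delta^2,\qquad \mathrm{pred}\ge\tfrac12\|g\|\min\{\Delta,\|g\|/\|B\|\}.\tag{10}$$

The next lemma describes the step when negative curvature dominates the model. Put

$$h(a)=\min\Big\{1,\frac2{1+a^2}\Big\},\qquad a_*=\sqrt{2/\eta_1-1},\qquad \alpha=\gamma a_*.$$

Then $a_*>1$, $h(a_*)=\eta_1$ and $h(1/\gamma)=\eta_*$. In particular, $\eta_1>\eta_*$ if and only if $\alpha<1$.

**LEMMA 2.2.** *Consider a sequence of subproblems for functions satisfying A1 with a common $L$. Suppose that $\lambda_k\to\infty$ and*

$$g_k/\|g_k\|\to e,\qquad B_k/\lambda_k\to N,\qquad \lambda_k\Delta_k/\|g_k\|\to a\in(0,\infty),$$

*where $N\preceq0$ has least eigenvalue $-1$.*

*(a) If $\hat s_k^TB_k\hat s_k$ is bounded below, then $Ne=0$ and $a\le1$.*

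*(b) If $Ne=0$, then*

$$\rho_k\to h(a),\qquad \mu_k/\lambda_k\to\max\{1,1/a\},\qquad -\hat s_k^TB_k\hat s_k/\lambda_k\to\max\{0,1-a^{-2}\}.$$

*Proof.* By (9), the pairs $(\lambda_ks_k/\|g_k\|,\ \mu_k/\lambda_k)$ are bounded, and each limit point $(z,m)$ satisfies

$$(N+mI)z=-e,\qquad m\ge1,\qquad\|z\|=a.$$

In case (a), $z^TNz\ge0$, so $Nz=0$ and $mz=-e$. Hence $Ne=0$ and $a=1/m\le1$.

In case (b), $z=-e/m+z'$, where $z'\perp e$ and $(N+mI)z'=0$. If $m>1$, then $z'=0$ and $a=1/m<1$. If $m=1$, then $Nz'=-z'$ and $\|z'\|^2=a^2-1$. By A1, the corresponding limit of $\rho_k$ is $e^Tz/(e^Tz+\frac12z^TNz)$. This equals $h(a)$ in both cases, and the other two limits follow from the same formulas. ∎

Our examples have $n=2$, a convex $f$ with $L\le2$, and

$$B=P-\lambda ww^T,\qquad\|w\|=1,\qquad\|P\|\le2.\tag{11}$$

In this situation we write

$$\theta=\frac{w^Tg}{\|g\|},\qquad a=\frac{\lambda\Delta}{\|g\|},\qquad t=w^T\hat s,\qquad T=\lambda t^2.$$

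Let $\theta\to0$ and $\lambda\to\infty$. Lemma 2.2(b) and compactness give, uniformly for $a$ in compact subsets of $(0,\infty)$,

$$\rho=h(a)+o(1),\qquad \frac\mu\lambda=\max\{1,1/a\}+o(1),\qquad t^2=\max\{0,1-a^{-2}\}+o(1).\tag{12}$$

Moreover, $\mu\ge\lambda-2$, and by convexity the actual reduction is at most $\|g\|\Delta$. So (10) gives

$$\rho\le3/a\qquad\text{whenever }\lambda\ge6.\tag{13}$$

Finally, we record the form of the update in two variables.

**LEMMA 2.3.** *Let $n=2$, suppose that (6) holds, and put $\delta=\hat s^TB^s\hat s$. If $w_+$ is a unit vector orthogonal to $s$, then*

$$B_+=P_+-\lambda_+w_+w_+^T,\qquad P_+=w_+w_+^T+\frac{yy^T}{y^Ts},\qquad\lambda_+=1-\frac{\det B^s}{\delta}.\tag{14}$$

*Proof.* In the basis $(\hat s,w_+)$, the matrix $B^s-B^sss^TB^s/s^TB^ss$ is $\operatorname{diag}(0,\det B^s/\delta)$. ∎

Observe that $P_+=I$ if $y=s$, and that $P_+=I+O(\epsilon)$ if $\|y-s\|=O(\epsilon)\|s\|$ with $\epsilon$ small.

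## 3. Global Convergence Theory

We first show that there is only one way in which the algorithm can fail. The opening paragraph of the proof is the classical argument of Refs. 5 and 6.

**PROPOSITION 3.1.** *Assume A1 and A2, and suppose that $\inf_k\|g_k\|>0$. Put $\lambda_k=-\lambda_{\min}(B_k)$. Then $\{x_k\}$ converges, and*

$$\lambda_k\to\infty,\qquad\lambda_{\max}(B_k)\le o(\lambda_k),\qquad\Delta_k\to0,\qquad\liminf_k\lambda_k\Delta_k>0.$$

*Proof.* Let $M_k=1+\max_{j\le k}\|B_j\|$. The actual and predicted reductions differ by at most $\frac12(L+M_k)\Delta_k^2$. By (10), there is therefore no contraction when $M_k\Delta_k$ is sufficiently small. Induction gives $\Delta_k\ge c/M_k$. It follows that infinitely many steps are accepted and that each reduces $f$ by at least $c/M_k$. Thus $\sum1/M_k$, taken over accepted steps, is finite. Since $M_k$ is nondecreasing, $1+n_k=o(M_k)$.

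By (8), $\lambda_{\max}(B_j)\le o(M_k)$ uniformly for $j\le k$. Hence, for large $k$, the maximum defining $M_k$ is attained at a negative eigenvalue of some $B_j$. Applying (8) with this $j$ gives $\lambda_k/M_k\to1$. This proves the assertions involving $\lambda_k$.

For large $k$, (9) now gives $\mu_k\ge\lambda_k$, $\|s_k\|=\Delta_k$ and $\|g_k\|\le2\mu_k\Delta_k$. By (10), $\mathrm{pred}_k\ge c\Delta_k$. The accepted steps therefore have finite total length, so $\{x_k\}$ converges. Each late radius is at most $\Gamma$ times the length of the last accepted step, so $\Delta_k\to0$. ∎

Failure thus requires infinitely many updates and infinitely many contractions. Below the threshold these two requirements are incompatible.

**THEOREM 3.2.** *Assume A1 and A2, and let $\eta_1<\eta_*$. For all initial data and any choice of the vectors $y^\#$, the algorithm either stops at a stationary point or satisfies $\liminf_k\|g_k\|=0$. If $f$ is strongly convex, the iterates reach or converge to its minimizer.*

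*Proof.* Suppose that $\inf_k\|g_k\|>0$. By Proposition 3.1 and A2, there are infinitely many updates and infinitely many contractions. Take a contraction, and let $k$ be the first updating iteration at or after it. Let $j\le k$ be the last contraction at or before $k$. This produces arbitrarily late pairs $(j,k)$ with

$$A_j=A_k,\qquad\|B_j-B_k\|\le c,\qquad\Delta_k\ge\gamma\Delta_j.\tag{15}$$

Since iteration $k$ passes (6), A2 gives $\hat s_k^TB_k\hat s_k\ge-c$. On the other hand, (9) gives $\hat s_k^TB_k\hat s_k\le\|g_k\|/\Delta_k-\lambda_k$. Hence $\lambda_k\Delta_k/\|g_k\|$ is bounded above.

By (15) and Proposition 3.1, we may pass to a subsequence of pairs along which $B_j/\lambda_j$ and $B_k/\lambda_k$ have a common limit $N\preceq0$, and

$$\lambda_j\Delta_j/\|g_j\|\to a,\qquad\lambda_k\Delta_k/\|g_k\|\to a',\qquad0<\gamma a\le a'.$$

The iterates converge, so the normalized gradients have a limit $e$. Lemma 2.2(a), applied to the iterations $k$, gives $Ne=0$ and $a'\le1$. Lemma 2.2(b), applied to the iterations $j$, then gives

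$$\rho_j\to h(a)\ge h(1/\gamma)=\eta_*>\eta_1.$$

This contradicts $\rho_j<\eta_1$. The last assertion follows because $f(x_k)$ is nonincreasing. ∎

## 4. Sharpness of the Threshold

Throughout this section we assume that

$$\eta_1<\eta_2,\qquad\text{and either}\quad\eta_1>\eta_*\quad\text{or}\quad\eta_0=\eta_1=\eta_*.\tag{16}$$

We first construct a failing run for $f=\frac12\|x\|^2$ on $\mathbb R^2$, with $C=I$, $y^\#=0$ and an indefinite initial matrix. We then reach this run from a positive definite matrix.

A *state* is a quadruple $z=(x,\Delta,w,1/\lambda)$ with $\Delta>0$, $\|w\|=1$, $w^Tx\ne0$ and $\lambda>1$. It represents the matrix $B=I-\lambda ww^T$. A *limit state* is such a quadruple with last coordinate $0$. Neighborhoods are taken in the space of quadruples whose last coordinate is any real number.

By (9), the step at a state is unique, depends continuously on the state, and is characterized by

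$$x=-(\nu I-\lambda ww^T)s,\qquad\|s\|=\Delta,\qquad\nu=1+\mu>\lambda.\tag{17}$$

Direct calculation gives

$$\hat s^TB\hat s=1-T,\qquad\rho=\frac{2\nu-1-2T}{2\nu-1-T}.\tag{18}$$

For real $i\ge0$, replacing $x$ by $x-is$ in (17) leaves $s$ and $T$ unchanged and replaces $\nu$ by $\nu+i$. The ratio $\rho$ increases strictly with $i$. This observation lets us run the algorithm backward.

Call a state *critical* if $T=1$ and $\rho>\eta_2$. Near a critical state, choose a unit vector $w_+\perp s$ continuously and define

$$\Phi(z)=\Big(x+s,\ \Gamma\Delta,\ w_+,\ \frac{1-T}{\lambda-T}\Big).$$

By (14), $\Phi(z)$ is the next state whenever its last coordinate is positive.

**LEMMA 4.1.** *$\Phi$ maps a critical state to a limit state, and it is a homeomorphism between neighborhoods of the two.*

*Proof.* Put $b=w_+^T(x+s)/\Delta$. By (17), $b=\lambda t\,w^Tw_+$, so

$$b^2=T(\lambda-T).\tag{19}$$

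At a critical state $b^2=\lambda-1\ne0$, so the image is a limit state.

Now take any quadruple near the image, with last coordinate $\omega$. Its first three coordinates determine $\Delta$, $s$, $x$ and $b$ continuously. The equation $T(1-T)=b^2\omega$ determines $T$ near $1$. In the basis $(\hat s,w_+)$ we must have

$$\lambda ww^T=\begin{pmatrix}T&b\\b&b^2/T\end{pmatrix},$$

which determines $\lambda$ and $w$ locally. The $w_+$ component of (17) then holds. The $\hat s$ component determines $\nu$, and $\nu>\lambda$ by continuity. This gives a continuous inverse. ∎

The next lemma leads from the neighborhood of one limit state to another, with little progress toward the minimizer.

**LEMMA 4.2.** *Assume (16). There are $\theta_*,c_*>0$ with the following property. For every limit state $\bar z=(\bar x,\bar\Delta,\bar w,0)$ with $|\bar\theta|\le\theta_*$, there are states $z_j\to\bar z$ and critical states $z_j^*$ such that:*

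*(a) finitely many iterations, none of them updating, map a neighborhood of $z_j$ homeomorphically onto a neighborhood of $z_j^*$, taking $z_j$ to $z_j^*$;*

*(b) the limit states $\Phi(z_j^*)$ satisfy $\theta\to0$ and $\lim\|x\|>(1-c_*|\bar\theta|)\|\bar x\|$.*

*Proof.* The iteration commutes with orthogonal maps and with a common scaling of $x$ and $\Delta$. It therefore suffices to match $\bar\theta$ and $\bar\Delta/\|\bar x\|$ in the limit. We take $w=(0,1)$ and $\bar\theta>0$, and we construct the run backward for large $\lambda$.

*The last contraction.* For $\gamma\le r<1$, put

$$x^*=\big(\sqrt{1-1/\lambda},\ (1-r)/\sqrt\lambda\big),\qquad\Delta^*=r/\lambda.$$

Here (17) holds with $\nu=\lambda/r$ and step $-\Delta^*(\sqrt{1-1/\lambda},\,1/\sqrt\lambda)$. Thus $T=1$, and by (18) this state is critical for large $\lambda$.

Let $s$ be the step at $x^*$ for the larger radius $\Delta=\Delta^*/\gamma$. Let $\rho(i)$ be the ratio at $x^*-is$ for this radius. Put $i_0=0$ if $\eta_0=\eta_1$, and $i_0=1$ otherwise.

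For $r=\gamma$, (12) gives $\rho(i_0+\frac12)\to1$ as $\lambda\to\infty$. As $r\uparrow1$ with $\lambda$ fixed, (17) gives $\nu\to\lambda$ and $T\to\lambda-\gamma^2(\lambda-1)$ for the step $s$. Hence

$$\rho(i_0+\tfrac12)\to\frac{2\gamma^2(\lambda-1)+2i_0}{(1+\gamma^2)(\lambda-1)+2i_0+1}.$$

In either case of (16), this number is less than $\eta_1$ for large $\lambda$. We can therefore choose $r=r(\lambda)$ so that $\rho(i_0+\frac12)=\eta_1$. By (12) and (17), as $\lambda\to\infty$,

$$\lambda\Delta\to a_*,\qquad-\hat s\to e=\big(1/a_*,\ \sqrt{1-a_*^{-2}}\big),\qquad T\to\infty.$$

Also $\rho(i_0)<\eta_1$ and $\rho(i_0)\to\eta_1$. So the iteration at $(x^*-i_0s,\Delta)$ is a contraction leading to $(x^*,\Delta^*)$. Its step is rejected if $i_0=0$, and accepted without an update if $i_0=1$.

*The steps with constant radius.* Choose $\ell>0$, with $\ell=O(\bar\theta)$, so that $p=(1,0)+\ell e$ satisfies $w^Tp/\|p\|=\bar\theta$. With $i_1=\lceil\ell/\Delta\rceil$ we have $x^*-i_1s\to p$. Since $\nu>\lambda\ge T$, (18) gives $\rho'(i)=O(1/\lambda)$. Hence, if $\theta_*$ is small and $\lambda$ is large,

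$$\eta_1<\rho(i)\le\eta_1+O(\ell)<\eta_2\qquad(i=i_0+1,\dots,i_1).$$

The algorithm therefore moves from $x^*-i_1s$ to $x^*-i_0s$ by equal steps, changing neither the radius nor the matrix.

*The initial contractions.* Choose $\lambda=\lambda_j$ so that

$$\frac{a_*\gamma^{-j}}{\lambda_j\|p\|}=\frac{\bar\Delta}{\|\bar x\|}.$$

We prepend $j$ iterations, with radii $\Delta/\gamma,\dots,\Delta/\gamma^j$ in backward order. Suppose the run constructed so far begins at $x$, and let $s'$ be the step at $x$ for the next radius in this list. If its ratio is below $\eta_0$, use $x$ as the preceding point. Otherwise use $x-s'$, where the step is again $s'$ and the ratio exceeds $\eta_0$.

By (13), the second case occurs $O(1)$ times, and each time $\|s'\|=O(1/\lambda)$. All the prepended points therefore tend to $p$. If $\theta_*$ is small and $j$ is large, all these iterations have $|\theta|\le2\theta_*$ and $a\ge a_*/\sqrt\gamma$. By (12) and (13), they are contractions, and the accepted ones have $T>1$. After the orthogonal map and the scaling that take $(p,w)$ to $(\bar x,\bar w)$, the first state $z_j$ of the run tends to $\bar z$.

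Every decision in this run is made by a strict inequality. A rejected iteration is clearly a local homeomorphism. Each accepted iteration has $\nu-1>\lambda$ by construction. Its step is then also the step at the new point for the old radius, and subtracting that step gives a continuous inverse. This proves (a).

At $\Phi(z_j^*)$, (19) gives $|\theta|=O(\lambda_j^{-1/2})$. Also $\|x\|\to\|\bar x\|/\|p\|>(1-\ell)\|\bar x\|$. This proves (b). ∎

**THEOREM 4.3.** *Assume (16), and let $0<\epsilon<1$. There are a $C^\infty$ residual $R:\mathbb R^2\to\mathbb R^4$, with $f(x)=\frac12\|x\|^2+\frac12$ and $C$ bounded, and initial data with $\|B_0-\nabla^2f(x_0)\|<\epsilon$, for which the iterates converge to a nonstationary point.*

*Proof.* Take a limit state $\bar z_0$ with $\|\bar x_0\|=\bar\Delta_0=1$ and $|\bar\theta_0|$ small. Let $V_0$ be a small neighborhood of it, and let $F_0$ be the identity. We construct open sets $V_m$ and homeomorphisms $F_m$ from $V_m$ onto neighborhoods of limit states $\bar z_m$. They will have the property that, whenever $F_m(z)$ is a state, it is reached from $z$ after at least $m$ iterations.

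Given $V_m$, apply Lemma 4.2 to $\bar z_m$. Choose $j$ so large that $z_j\in F_m(V_m)$ and that $\bar z_{m+1}=\Phi(z_j^*)$ satisfies

$$|\bar\theta_{m+1}|\le\tfrac12|\bar\theta_m|,\qquad\|\bar x_{m+1}\|\ge(1-c_*|\bar\theta_m|)\|\bar x_m\|.$$

Let $F_{m+1}$ be $F_m$, followed by the iterations of Lemma 4.2(a), followed by $\Phi$. Let $V_{m+1}$ be a small neighborhood of $F_m^{-1}(z_j)$ with compact closure in $V_m$, such that $F_m(V_{m+1})$ consists of states. Lemmas 4.1 and 4.2 complete the induction.

If $|\bar\theta_0|$ is small enough, then $\|\bar x_m\|\ge3/4$ for all $m$. We may thus require $\|x\|>1/2$ on $F_m(V_m)$. By compactness, the sets $V_m$ have a common point $(x_1,\Delta_1,w,1/\lambda)$. Since $\|x_k\|$ is nonincreasing, the run from this state has $\|x_k\|>1/2$ for all $k$.

It remains to reach this state. Choose $s\perp w$ with $\|s\|=\Delta_0=\Delta_1/\Gamma$ and $s^Tx_1<0$. Put

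$$x_0=x_1-s,\qquad b=-w^Tx_1/\Delta_0,\qquad B_0=I+b(\hat sw^T+w\hat s^T).$$

We have $0<|b|<\epsilon$ if $|\bar\theta_0|$ and $V_0$ are small. The vector $s$ satisfies (9) at $x_0$ with $\mu=-\hat s^Tx_1/\Delta_0>0$, and its ratio is $1$.

Since $\|x_0\|>\|x_1\|$, there is a smooth compactly supported function $\psi$ that vanishes near the disc $\|x\|\le\|x_1\|$ and satisfies

$$\psi(x_0)=0,\qquad\nabla\psi(x_0)=\sqrt{1-b^2/\lambda}\;\hat s.$$

Let $R(x)=(x,\cos\psi(x),\sin\psi(x))$, so that $C=I+\nabla\psi\nabla\psi^T$, and set $A_0=B_0-C(x_0)$. On the first step $y^\#=0$ and $y=s$, and in the basis $(\hat s,w)$,

$$B^s=\begin{pmatrix}b^2/\lambda&b\\b&1\end{pmatrix}.$$

By (14), $B_1=I-\lambda ww^T$. All later iterates lie in the disc, where $C=I$ and $y^\#=0$, so they follow the run constructed above. By Proposition 3.1 they converge, and the gradient at the limit has norm at least $1/2$. ∎

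**COROLLARY 4.4.** *Let $\eta_0=\eta_1<\eta_2$. The conclusion of Theorem 3.2 holds for all problems satisfying A1 and A2 if and only if $\eta_1<2\gamma^2/(1+\gamma^2)$.*

*Remark 4.1.* Algorithm 4.1 of Ref. 3 caps the radius and expands it only after boundary steps. In Theorem 4.3 every step is on the boundary, the radii are bounded, and the sets $V_m$ can be chosen so that every decision is strict. The example therefore applies to that rule, with any positive acceptance threshold and a sufficiently large cap.

## 5. Application to Nonlinear Least Squares

The run in Theorem 4.3 comes from an infinite sequence of choices. We now show that for rules with $\eta_1=\eta_2$ the failure can be stable. We assume that

$$\eta_1=\eta_2,\qquad1<\Gamma<a_*,\qquad\Gamma\alpha<1,\qquad(1-\Gamma\alpha)^2>1-2\alpha.\tag{20}$$

Whenever $\eta_1>\eta_*$, the inequalities hold for all $\Gamma>1$ sufficiently close to $1$. They also hold for $\eta_1=\gamma=1/4$ and $\Gamma=3/2$, since then $\alpha=\sqrt7/4$.

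**LEMMA 5.1.** *Assume (20). The following holds for all sufficiently small $\epsilon>0$. Let $n=2$ and $\|\nabla^2f-I\|\le\epsilon$ everywhere. Suppose that at some iteration (11) holds with*

$$3\le\|g\|\le5,\qquad\|P-I\|\le\epsilon,\qquad|\theta|\le\epsilon,\qquad\lambda\theta^2\ge1,\qquad a\ge1.$$

*Suppose also that $\|C-I\|\le\epsilon$ and $\|y^\#\|\le\epsilon\|s\|$ for all points and steps in the closed disc $D$ of radius $1/2$ about the current iterate. Then the iterates converge to a point of $D$, where $\|\nabla f\|\ge2$.*

*Proof.* On $D$ we have $2\le\|g\|\le6$. Put $u=\sqrt\lambda\,|\theta|$, and fix $u_*>0$ with

$$1-2\alpha<u_*^2<(1-\Gamma\alpha)^2.\tag{21}$$

Divide the run into *phases*, each ending with the next update. Within a phase, $\lambda$ and $w$ are fixed and $P$ absorbs the changes in $C$. At an update we use the representation (14). Thus $P=I+O(\epsilon)$ while the iterates are in $D$, with no accumulation from phase to phase.

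We prove by induction that the iterates stay within $1/4$ of the center of $D$ and that

$$|\theta|\le\sqrt\epsilon,\qquad\lambda\ge\epsilon^{-2},\qquad a\ge\alpha/2,\qquad u\ge u_*/2.\tag{22}$$

These conditions hold initially. In what follows, constants depend only on the parameters of the algorithm, and $o(1)$ tends to zero with $\epsilon$, uniformly under (22).

*One step.* By (13), an accepted step has $a\le3/\eta_0$, so its length is $O(1/\lambda)$. Multiplying (9) by $w^T/\|g\|$ gives

$$\frac{(\mu-\lambda+2)\Delta}{\|g\|}\,t=-\theta+O(1/\lambda)=-\theta(1+o(1)).$$

The coefficient of $t$ is nonnegative, so $t$ and $\theta$ have opposite signs. Using (12) and $g_+=g+s+O(\epsilon\Delta)$, we obtain

$$u=\big(\max\{0,1-a\}+o(1)\big)\sqrt T,\qquad|w^Tg_+|=|w^Tg|-(|t|+o(1))\Delta.\tag{23}$$

The last two tests in (6) hold. Hence the update is made exactly when

$$\delta=\hat s^TB^s\hat s=1-T+o(1)$$

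is positive. An accepted step without an update changes $u$ by $o(1)$.

*The radius.* By (12) and (13), a contraction requires $a\ge a_*-o(1)$, and an expansion requires $a\le a_*+o(1)$. Within a phase, they multiply $a$ by $\gamma+o(1)$ and $\Gamma+o(1)$, respectively. A contraction thus leaves $a\ge\alpha-o(1)$. If it follows an expansion in the same phase, it leaves $a\le\Gamma\alpha+o(1)<1$.

A phase therefore begins with a possibly empty string of contractions, of which only $O(1)$ have accepted steps. It continues with *cycles*, each consisting of $O(1)$ expansions and one contraction, until an update ends it. The last expansion in a complete cycle has $a\ge a_*/\Gamma-o(1)$, and $a_*/\Gamma>1$. Every cycle after the first starts with $a\le\Gamma\alpha+o(1)$.

*One phase.* By (12) and (23), a complete cycle reduces $|w^Tg|$ by at least $c/\lambda$, while its path has length $O(1/\lambda)$. So the phase ends. If $\theta_{\rm in}$ is its initial value of $\theta$, then its path has length $O(|\theta_{\rm in}|)$, and $|\theta|=O(|\theta_{\rm in}|)$ throughout.

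Suppose the phase starts with $u\ge u_*$, as the first one does. If $u$ falls below $u_*$, then within $O(1)$ accepted steps either the phase has ended or a step with $a\le\Gamma\alpha+o(1)$ is taken. For that step, (23) gives

$$T\le\frac{u_*^2}{(1-\Gamma\alpha)^2}+o(1).$$

By (21), $\delta\ge c$, and the update is made. Consequently $u\ge u_*-o(1)$ throughout the phase.

*The update.* At the updating step $T\le1+o(1)$, so $t=O(\lambda^{-1/2})$. By (12), $a\le1+o(1)$, and the iteration is an expansion. Since $a\ge\alpha-o(1)$, (23) gives

$$T\ge T_*-o(1),\qquad T_*=\frac{u_*^2}{(1-\alpha)^2}\in(0,1).$$

Since $\det B^s=-\lambda(1+o(1))$, (14) gives

$$\lambda_+=(1+o(1))\lambda/\delta\ge(1+T_*)\lambda.\tag{24}$$

In particular, $a$ increases. Multiplying (9) by $w_+^T$ gives $w_+^Tg_+=\lambda t\Delta\,w_+^Tw+O(\Delta)$. Therefore

$$|\theta_+|=(1+o(1))\,a|t|=O(\lambda^{-1/2}).\tag{25}$$

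Combining these estimates,

$$u_+^2=(1+o(1))\frac{a^2T}{\delta}\ge\frac{\alpha^2T_*}{1-T_*}-o(1)=\frac{\alpha^2u_*^2}{(1-\alpha)^2-u_*^2}-o(1)>u_*^2,$$

where the last inequality follows from (21). So the next phase also starts with $u\ge u_*$.

By (24) and (25), the lengths of the phases are bounded by a geometric series with sum $O(\epsilon)$, and $|\theta|=O(\epsilon)$ throughout. For small $\epsilon$ this closes the induction and proves convergence in $D$. ∎

We next reach the hypotheses of Lemma 5.1 from $A_0=0$ on a zero-residual problem. Let $Q(\varphi)$ be the rotation of the plane through the angle $\varphi$. Consider

$$R(x)=Q\big(\varphi(\|x\|)\big)\,x,\tag{26}$$

where $\varphi$ is smooth, zero on $[0,5]$ and constant on $[8,\infty)$. This $R$ is a diffeomorphism with $\det J=1$, and $f(x)=\frac12\|x\|^2$. The problem satisfies the assumptions of the local convergence theorem of Ref. 1. We start from

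$$x_0=(9,0),\qquad\Delta_0=3,\qquad A_0=0,\tag{27}$$

so that $B_0=I$ is the exact Hessian.

**LEMMA 5.2.** *For any parameters of the algorithm and any $\epsilon>0$, there is a problem (26) for which two iterations from (27) give $\Delta_2\ge3$ and $B_2=P-\lambda ww^T$, with*

$$\|x_2-(4,0)\|<\epsilon,\qquad\|P-I\|<\epsilon,\qquad|\theta|<\epsilon,\qquad\lambda\theta^2>1.$$

*These quantities vary continuously under small changes of the initial data and $C^1$-small changes of $R$.*

*Proof.* Let $(\sigma,d)$ be near $(0,\pi/3)$, and put $q=\sigma-2\sin d$. Choose $\varphi$ with $\varphi=-d$ on $[8,\infty)$, $\varphi(6)=0$ and $6\varphi'(6)=q$.

The first step is $(-3,0)$ and has ratio $1$. At $x_1=(6,0)$,

$$J(x_1)=\begin{pmatrix}1&0\\q&1\end{pmatrix},\qquad y^\#=6(1-\cos d,\,-\sin d).$$

For $(\sigma,d)=(0,\pi/3)$ we have $y=3s$, and $B^s=C(x_1)$ is positive definite. So (6) holds strictly for all nearby $(\sigma,d)$. With $e_1=(1,0)$, the secant equation gives

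$$A_1e_1=(2\cos d-2,\ 2\sin d),\qquad B_1e_1=(q^2-1+2\cos d,\ \sigma).\tag{28}$$

For $(\sigma,d)=(0,\pi/3)$, we find $B_1=\operatorname{diag}(3,1/4)$. The second step is the interior step $s_1=-B_1^{-1}x_1=(-2,0)$, with ratio $5/3$. At $x_2=(4,0)$ we have $y=s_1$ and $B^s=I+A_1$. The first column of $B^s$ is $(0,\sqrt3)$, so $\det B^s=-3$.

Put $\delta(\sigma,d)=\hat s_1^TB^s\hat s_1$. By (28), $\delta(0,d)=2\cos d-1$. The implicit function theorem gives a function $d(\sigma)$, tending to $\pi/3$ as $\sigma\to0$, such that $\delta(\sigma,d)\downarrow0$ as $d\uparrow d(\sigma)$.

Let $w\perp s_1$ and $P$ be as in (14). As $(\sigma,d)\to(0,\pi/3)$, we have $x_2\to(4,0)$, $P\to I$ and $\theta\to0$. If $\sigma\ne0$, then (28) shows that $s_1$ is not parallel to $x_1$, and hence $\theta\ne0$.

Fix a small $\sigma\ne0$ and let $d\uparrow d(\sigma)$. Then $\theta$ has a nonzero limit, while $\lambda\to\infty$ by (14). This gives the stated inequalities. Continuity holds because $B_0$ and $B_1$ are positive definite and all decisions are strict. ∎

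**THEOREM 5.3.** *Assume (20). There is a zero-residual problem (26) for which the iterates from (27) converge to a point where $\|\nabla f\|\ge2$. The same holds for all $(x_0,\Delta_0,A_0)$ in a neighborhood of (27) and all residuals $R+E$, where $E$ is supported in the disc $\|x\|\le10$ and has sufficiently small $C^2$ norm.*

*Proof.* Take $\epsilon<1/4$ small enough for Lemma 5.1, and take $R$ from Lemma 5.2. At iteration 2 the inequalities of Lemma 5.1 hold strictly, including $a>1$, because $\lambda>\epsilon^{-2}$. They therefore persist under small perturbations.

The disc $D$ lies in $\|x\|<5$, where $R(x)=x$. For small $E$, (4) gives $\|C-I\|\le\epsilon$ and $\|y^\#\|\le\epsilon\|s\|$ on $D$, and $\|\nabla^2f-I\|\le\epsilon$ everywhere. Lemma 5.1 now applies. ∎

*Remark 5.1.* Lemma 5.1 needs the update to be made only when $\delta\ge c$, and skipped when $\delta\le0$. Hence Theorem 5.3 remains true if the first test in (6) is replaced by $s^TB^ss>\tau\|s\|^2$ with a sufficiently small $\tau>0$.

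The same problems show that Theorem 3.2 cannot be supplemented by a superlinear rate.

**THEOREM 5.4.** *For any parameters of the algorithm and any $r\in(0,1)$, there is a problem (26) such that, for all initial data in a neighborhood of (27),*

$$\|x_{k+1}-x_*\|\ge r\|x_k-x_*\|>0\qquad(k\ge2),$$

*where $x_*=0$ is the minimizer.*

*Proof.* By Lemma 5.2, we can arrange that $0<\|x_2\|<5$ and $\lambda_{\min}(B_2)\le-\Lambda$, where $\Lambda=2/(\eta_0(1-r))$. Later iterates remain in $\|x\|<5$, where $B^s=B$ and $y=s$.

By (14), an update produces the eigenvalues $1$ and $\det B/\delta$. Since $0<\delta\le\lambda_{\max}(B)$, the latter is at most $\lambda_{\min}(B)$. Thus $\lambda_{\min}(B_k)\le-\Lambda$ for all $k\ge2$. By (10), an accepted step satisfies

$$\tfrac12\eta_0\Lambda\|s_k\|^2\le f(x_k)-f(x_{k+1})\le\|x_k\|\,\|s_k\|.$$

Hence $\|s_k\|\le(1-r)\|x_k\|$. ∎

## 6. Conclusions and Summary

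We have studied the structured BFGS method with exact trust region steps and the skipping test (6). Under A1 and A2, a one-sided form of bounded deterioration yields a global theory of the kind proposed in Ref. 1 when $\eta_1<2\gamma^2/(1+\gamma^2)$. This constant cannot be increased for any rule (5) with $\eta_1<\eta_2$. For the rules (20), failure occurs on an open set of problems and initial data around a zero-residual problem started with the exact Hessian. The local q-superlinear rate does not become global for any choice of parameters.

We have not decided global convergence when $\eta_0<\eta_1=\eta_*$, or when $\eta_1=\eta_2\ge\eta_*$ and (20) fails.
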